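\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A factor two gap for the relaxed quadruple bound\\ on constant weight codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Polak introduced semidefinite upper bounds $A_k(n,d,w)$ on the maximum size
$A(n,d,w)$ of a constant weight code, together with a cheaper version
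$B_4(n,d,w)$ of $A_4(n,d,w)$ that omits one large matrix. We show that this
omission can cost a constant factor, which polynomially many rounds of
conditioning do not recover. Let $n\to\infty$ through multiples of~$4$, with
$d=n/2$ and $w=n/2-1$, so that $A(n,d,w)\le n$. We prove that
$B_4(n,d,w)=(2-o(1))n$, and that the same holds for the block-diagonal hierarchy
up to level~$n^c$, for some absolute $c>0$. On the other hand
$A_4(n,d,w)\le 3n/2$, and $A_k(n,d,w)\le(1+\varepsilon)n$ for a level~$k$ that
depends only on~$\varepsilon$. The last inequality holds whenever
$d>2w(n-w)/n$.

\medskip
\noindent\textbf{Keywords:} constant weight code, semidefinite programming,
integrality gap, Lasserre hierarchy.

\noindent\textbf{MSC 2020:} 94B65, 90C22, 05B20.

\section{Introduction}

Let $F\subseteq\F_2^n$ consist of the words of weight~$w$. By a \emph{code} we
always mean a subset of~$F$ whose elements have pairwise Hamming distance at
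least~$d$. The largest size of a code is denoted by $A(n,d,w)$.

Polak~\cite{polak} improved many upper bounds on $A(n,d,w)$ with two
semidefinite programs on quadruples of words, $A_4$ and~$B_4$. They have the same
variables, but $B_4$ lacks the largest matrix constraint of~$A_4$. Most of his
new bounds for $n\le28$ come from~$B_4$, including those that give
$A(22,8,10)=616$ and $A(22,8,11)=672$. In the three cases where he reports both
values, they differ by about five percent or less.

This raises two questions. How much can be lost by passing from $A_4$ to~$B_4$?
And can the loss be repaired by adding more matrices of the cheap kind, which
condition on a set of words? We give a family of parameters on which $B_4$ is
asymptotically at least $4/3$ times~$A_4$, and at least twice the true value.
Conditioning on polynomially many words does not change this.
Table~\ref{tab} gives a summary.

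\begin{table}[ht]
\centering
\begin{tabular}{l|l}
quantity & value\\\hline
Delsarte bound, $A_3$ and $B_4$ & $(2-o(1))n$\\
block-diagonal bound $K_k$, for $4\le k\le n^c$ & $(2-o(1))n$\\
$A_4$ & at most $3n/2$\\
$A_k$, for $k\ge k(\varepsilon)$ & at most $(1+\varepsilon)n$\\
$A(n,d,w)$ (classical) & at most $n$
\end{tabular}
\caption{The bounds for $4\mid n$, $d=n/2$ and $w=n/2-1$, as $n\to\infty$.}
\label{tab}
\end{table}

\subsection{The bounds $A_k(n,d,w)$, $B_4(n,d,w)$ and $K_k(n,d,w)$}

For $S\subseteq F$, let $z_S$ be the function on codes with $z_S(C)=1$ if
$S\subseteq C$ and $z_S(C)=0$ otherwise. Write $z_v:=z_{\{v\}}$. Then
$z_Sz_T=z_{S\cup T}$. If $S$ is not a code then $z_S=0$, and the remaining $z_S$
are linearly independent. A function on codes has \emph{degree} at most~$j$ if it
is a linear combination of the $z_S$ with $|S|\le j$.

Let $\mathcal C_k$ be the collection of subsets of~$F$ of size at most~$k$. Each
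of our bounds is the maximum of $\sum_{v\in F}x(\{v\})$ over certain functions
$x:\mathcal C_k\to\R_{\ge0}$ that satisfy $x(\emptyset)=1$ and vanish on sets
that are not codes. Such an~$x$ defines a linear functional by $\LL(z_S):=x(S)$.
The constraints are
\begin{align}
A_k:\quad&\LL(z_D\,p^2)\ge0
 &&\text{if } |D|+2\deg p\le k,\label{Ak}\\
B_4:\quad&\LL(z_D\,\ell^2)\ge0
 &&\text{if } |D|\le2,\ \deg\ell\le1,\label{B4}\\
K_k:\quad&\LL\Big(z_D\prod_{v\in E}(1-z_v)\,\ell^2\Big)\ge0
 &&\text{if } D\cap E=\emptyset,\ |D|+|E|\le k-2,\ \deg\ell\le1.\label{Kk}
\end{align}
In the notation of~\cite{polak}, condition~\eqref{Ak} says that every
$M_{k,D}(x)$ is positive semidefinite. The matrix missing from~\eqref{B4} is
$M_{4,\emptyset}(x)$, which expresses that $\LL(p^2)\ge0$ for quadratic~$p$.

The bounds $K_k$ form the block-diagonal hierarchy of Gvozdenovi\'c, Laurent and
Vallentin~\cite{glv}, with nonnegativity added. It refines the semidefinite
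Lov\'asz--Schrijver hierarchy. We have
$A_2\ge A_3\ge B_4\ge K_4\ge K_5\ge\cdots\ge A(n,d,w)$, where $A_2$ is the
Delsarte bound~\cite{delsarte}.

\subsection{The results}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, if $n$ is a sufficiently large
multiple of~$4$, $1\le n/2-w\le n^c$ and $4\le k\le n^c$, then
\[
2n-3n^{1-c}\le K_k(n,n/2,w)\le B_4(n,n/2,w)\le A_2(n,n/2,w)\le 2n .
\]
\end{theorem}

\begin{theorem}\label{four}
If $d\ge n/2$ and $w<n/2$, then $A_4(n,d,w)\le 3n/2$.
\end{theorem}

\begin{theorem}\label{large}
For every $\varepsilon>0$ there is a $k$ such that
$A_k(n,d,w)\le(1+\varepsilon)n$ for all $n,d,w$ with $d>2w(n-w)/n$.
\end{theorem}

All three theorems apply to the parameters of Table~\ref{tab}. If a Hadamard
matrix of order~$n$ exists, then $A(n,n/2,n/2-1)\ge n-1$: normalize the matrix,
delete the first row, and negate all columns except the first. For these lengths
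the gap of $B_4$ is therefore asymptotically exactly~$2$.

The solution behind Theorem~\ref{lower} imitates a code that consists of about
$n$ mutually orthogonal pairs of almost antipodal $\pm1$-vectors. No such code
exists, since each pair spans a plane. However, the constraints~\eqref{Kk} hardly
distinguish such a pair from a line. The second direction of the plane is the
normalized sum of the two words. It depends on both words, and
$M_{4,\emptyset}(x)$ detects it.

\subsection{Comparison with earlier work}

The bounds $A_k$ are versions of Lasserre's hierarchy. They were developed for
codes by Schrijver~\cite{schrijver}, Laurent~\cite{laurent}, and Gijswijt,
Mittelmann and Schrijver~\cite{gms}. The work on $A_4(n,d,w)$ and $B_4(n,d,w)$
that we know of concerns individual parameters~\cite{polak,chang}, and gives no
asymptotic separation. The inequality $A(n,d,w)\le n$ for $d>2w(n-w)/n$ follows
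from Rankin's bound~\cite{rankin}; see Agrell, Vardy and Zeger~\cite{avz}. So our
theorems measure the strength of the programs, and do not give new bounds on
$A(n,d,w)$ itself.

A similar contrast between conditioning and sums of squares is known for
specially constructed instances of Unique Games~\cite{rs,bbhksz}. Giving equal
weight to all typical configurations of a given size is familiar from the work of
Feige and Krauthgamer on random graphs~\cite{fk}. We count these configurations
by Fourier inversion, as de Launey and Levin~\cite{dll} did for partial Hadamard
matrices.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the
Frobenius norm of a matrix, and $\E_T$ for the average over a finite set~$T$.
We abbreviate $S\cup\{y\}$ to $S+y$ and $S\setminus\{y\}$ to $S-y$.

The first lemma is the standard quadratic linear programming bound for spherical
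codes (cf.~\cite{dgs}), in a form that allows the vectors to depend on the code.

\begin{lemma}\label{lp}
Let $s_\alpha$ be finitely many $\{0,1\}$-valued functions on codes, let
$e_\alpha\in\R^n$ be unit vectors, and let $b>0$. Suppose that
$\ip{e_\alpha}{e_{\alpha'}}\in[-b,0]$ whenever $\alpha\ne\alpha'$ and
$s_\alpha s_{\alpha'}\ne0$. Let $\LL$ be a linear functional with $\LL(1)=1$,
$\LL(s_\alpha s_{\alpha'})\ge0$ for all $\alpha,\alpha'$, and $\LL(p^2)\ge0$ for
all $p$ in the span of $1$ and the~$s_\alpha$. Then
$\sum_\alpha\LL(s_\alpha)\le(1+b)n$.
\end{lemma}

\begin{proof}
Put $M:=\sum\LL(s_\alpha)$ and apply $\LL$ to the sum of squares
\[
\Big\|\sum s_\alpha e_\alpha e_\alpha^T-(1+b)I\Big\|^2
+b\,\Big|\sum s_\alpha e_\alpha\Big|^2 .
\]
Since $t^2+bt\le0$ on $[-b,0]$, we get $0\le(1+b)M-2(1+b)M+(1+b)^2n$.
\end{proof}

Replace the symbols $0,1$ by $+1,-1$. Two words then have distance at least $n/2$
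exactly when their inner product is nonpositive. So Lemma~\ref{lp}, with
$s_v=z_v$, $e_v=v/\sqrt n$ and $b=1$, gives $A_2(n,n/2,w)\le2n$.

The second lemma is a form of the level inequalities on the cube
(cf.~\cite[Chapter~9]{od}).

\begin{lemma}\label{hyper}
Let $T\subseteq\{\pm1\}^n$ have density at least $2^{-m}$, where $m\ge1$, and let
$p$ be a polynomial of degree at most~$j$ in the coordinates. Then
$\E_T\,p^2\le2(2m)^j\,\E\,p^2$, the last average being over the whole cube.
\end{lemma}

\begin{proof}
We have $\E_T\,p^2\le(\E_T|p|^{2m})^{1/m}\le2(\E|p|^{2m})^{1/m}$. Bonami's
inequality states that $(\E|p|^{2m})^{1/m}\le(2m-1)^j\,\E\,p^2$.
\end{proof}

\section{The lower bound}\label{seclower}

In this section we prove Theorem~\ref{lower}. As $K_k$ is nonincreasing in~$k$,
we may take $k=\lfloor n^c\rfloor$. Put $a:=n/2-w\le k$, so that
$F=\{v\in\{\pm1\}^n\mid\ip v\one=2a\}$.

The notation $\Ot(g)$ stands for a quantity of absolute value at most $k^Cg$,
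where $C$ is an absolute constant that does not depend on~$c$. Only finitely many
such constants occur. We choose $c$ small in terms of them, and then $n$ large.
We write $\alpha\approx\alpha'$ for $\alpha=(1+\Ot(n^{-5/4}))\alpha'$. A product
of $O(k)$ such relations is again one.

\subsection{Regular sets}

Choose an even integer $h$ with $\eta:=h/n\in[k^{-7},2k^{-7}]$. Put
$\beta:=1-2\eta$ and $\tau:=n^{-1/4}$. Two words of~$F$ are \emph{partners} if
they agree in exactly $h$ coordinates, that is, if their inner product
is~$-\beta n$.

Suppose that $S\subseteq F$ can be partitioned into \emph{singles} and
\emph{couples}, where a couple consists of two partners and words in different
parts are orthogonal. Such a set is a code. Its \emph{type} records the numbers
of singles and couples, and it is \emph{complete} if it has no singles. For
$t\in\R^S$ define
\begin{align*}
\psi_S(t)&:=\frac1n\sum_{i=1}^n\exp\Big(\ii\sum_{v\in S}t_vv_i\Big),\\
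\psi^*_S(t)&:=\prod_{\text{singles }v}\cos t_v
 \prod_{\text{couples }\{u,v\}}(\cos t_u\cos t_v+\beta\sin t_u\sin t_v).
\end{align*}
We call $S$ \emph{regular} if it has such a partition and
$|\psi_S(t)-\psi^*_S(t)|\le\tau\,|\supp t|$ for all~$t$. The empty set is
regular, and so is every subset of a regular set.

A \emph{free extension} of~$S$ is a word of~$F$ orthogonal to all of~$S$. If $v$
is a single of~$S$, a \emph{$v$-extension} is a partner of~$v$ orthogonal to all
of $S-v$. The following lemma is proved in the appendix.

\begin{lemma}\label{count}
Let $S$ be regular with $|S|<2k$. Let $Y$ be either the set of free extensions
of~$S$ (first case), or the set of $v$-extensions for some single~$v$ (second
case).
\begin{enumerate}[\rm(i)]
\item In the first case $|Y|\ge n^{-2k}2^n$. In the second case
$|Y|\ge n^{-2k}\binom nh$.
\item The set $S+y$ is regular for all but a fraction at most $\exp(-n^{1/4})$ of
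the $y\in Y$.
\item Up to $\approx$, the number $|Y|$ depends only on the case and on the type
of~$S$.
\item In the second case, for each $i$, at most a fraction $2\eta$ of the
$y\in Y$ have $y_i=v_i$.
\item In the first case, let $Q$ be a symmetric matrix with $\tr Q=0$ that
annihilates $\one$ and all of~$S$. Then
$\E_Y(y^TQy)^2\le(2+\Ot(1/n))\|Q\|^2$.
\end{enumerate}
\end{lemma}

\subsection{The solution}

By Lemma~\ref{count}, there are numbers $N_0,\dots,N_{k-1}>0$ such that every
complete regular set with $r$ couples lies in $\approx N_r$ complete regular sets
with $r+1$ couples. We take $N_0$ to be the exact number. Define
\[
\nu_r:=n-(k-r)\sqrt n,\qquad\omega_0:=1,\qquad
\omega_{r+1}:=\omega_r\nu_r/N_r .
\]
A \emph{completion} of $S\subseteq F$ is a complete regular set $T\supseteq S$
with at most $k$ couples, each of which meets~$S$. Put
\begin{equation}\label{sol}
x_0(S):=\sum_{T\text{ completion of }S}\omega_{|T|/2},
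\qquad x(S):=(1-1/k)^{|S|}\,x_0(S).
\end{equation}
Let $\LL_0$ and $\LL$ be the corresponding functionals. Both functions
in~\eqref{sol} are nonnegative, equal $1$ at~$\emptyset$, and vanish on sets that
are not regular. The objective value of~$x$ is
$2(1-1/k)\nu_0\ge2n-3n^{1-c}$. It remains to verify~\eqref{Kk}.

We use two properties of~$x_0$. First, the completions of a regular set are
obtained by adding partners one at a time. So Lemma~\ref{count} gives
\begin{equation}\label{flat}
x_0(S)\approx x_0(S')\quad\text{for regular $S,S'$ of the same type, with at most
$k$ parts.}
\end{equ}
Second, if $D\subseteq S$, then every completion of~$S$ contains exactly one
completion of~$D$. Hence
\begin{equation}\label{split}
x_0(S)=\sum_{T\text{ completion of }D}x_0(T\cup S).
\end{equation}

\subsection{The case that $D$ is complete}

\begin{proposition}\label{main}
Let $D$ be complete and regular, with $r\le k-2$ couples. Then every
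$\ell=f_0+\sum_{y\notin D}f(y)z_y$ satisfies
\begin{equation}\label{almost}
\LL_0(z_D\ell^2)\ge-O(k^{-3/2})\sum_{y\notin D}f(y)^2\,x_0(D+y).
\end{equation}
\end{proposition}

\begin{proof}
Let $Y$ be the set of free extensions of~$D$, and let $Y^*$ consist of those
$y\in Y$ for which $D+y$ is regular. We may assume that $f$ vanishes
outside~$Y^*$. Let $P$ be the set of ordered pairs $(y,y')$ of partners in~$Y$
with $D+y+y'$ regular. Let $P_\perp$ be the set of all ordered orthogonal pairs
in~$Y$. Put
\[
\bar f:=\E_Yf,\qquad\|f\|^2:=\E_Yf^2,\qquad\Phi:=\E_P(f(y)+f(y'))^2 .
\]
The first entry of a uniform element of~$P$ takes each value in~$Y^*$ with
probability $\approx1/|Y|$. In particular $\Phi\le5\|f\|^2$.

\medskip\noindent\emph{Step 1: reduction to orthogonal pairs.}
Expanding the square gives
\begin{align*}
\LL_0(z_D\ell^2)={}&\omega_rf_0^2+2f_0\sum_{y\in Y}f(y)\,x_0(D+y)
 +\tfrac12\omega_{r+1}|P|\,\Phi\\
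&+\sum_{(y,u)\in P_\perp}f(y)f(u)\,x_0(D+y+u).
\end{align*}
Here $\frac12\omega_{r+1}|P|\approx\omega_r\nu_r$. The numbers $x_0(D+y)$ add up
to $\approx2\omega_r\nu_r$, and the numbers $x_0(D+y+u)$ add up to
$\approx4\omega_r\nu_r\nu_{r+1}$.

Apply Lemma~\ref{count}(i)--(iii) to $D$ and to the sets $D+y$. The pairs
in~$P_\perp$ with $y\notin Y^*$ form a fraction at most
$2n^{2k}\exp(-n^{1/4})$. Each $y\in Y^*$ is the first entry of
$\approx|P_\perp|/|Y|$ pairs, and $D+y+u$ is regular for all but a fraction at
most $\exp(-n^{1/4})$ of them. So by~\eqref{flat}, whenever the sets involved are
regular,
\begin{equation}\label{weights}
x_0(D+y)\approx\frac{2\omega_r\nu_r}{|Y|},\qquad
x_0(D+y+u)\approx\frac{4\omega_r\nu_r\nu_{r+1}}{|P_\perp|}.
\end{equation}
Minimize over $f_0$, and bound the errors in the last sum using
$2|f(y)f(u)|\le f(y)^2+f(u)^2$. This yields
\begin{equation}\label{step1}
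\frac{\LL_0(z_D\ell^2)}{\omega_r}\ge\nu_r\Phi
+4\nu_r\nu_{r+1}\E_{P_\perp}f(y)f(u)-4\nu_r^2\bar f^2-\Ot(n^{3/4})\|f\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2: Fourier expansion.}
Write $y^I:=\prod_{i\in I}y_i$. For $|I|=j$, the average $\theta_j$ of $y^I$ over
the words of weight $n/2$ is a Krawtchouk value. It is zero for odd~$j$, and
\[
\theta_j=(-1)^{j/2}\prod_{l=1}^{j/2}\frac{2l-1}{n-2l+1}\qquad\text{for even }j .
\]
The indicator function of $\ip yu=0$ is a positive multiple of
$\sum_I\theta_{|I|}y^Iu^I$. For $y,u\in F$, complementary sets~$I$ contribute
equally, because $4\mid n$ and $y,u$ have even distance. So on $F\times F$ the
indicator is a positive multiple of
\[
g(y,u):=\sum_{|I|\le n/2}\theta_{|I|}\,y^Iu^I,
\]
where the terms with $|I|=n/2$ are halved.

Put $\Lambda_j:=\sum_{|I|=j}(\E_Yf(y)y^I)^2$. The density of~$Y$ is at least
$n^{-2k}\ge2^{-k^2}$. Cauchy--Schwarz and Lemma~\ref{hyper} give
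$\Lambda_j\le2(2k^2)^j\|f\|^2$, and Parseval's identity gives
$\sum_j\Lambda_j\le n^{2k}\|f\|^2$. Moreover
$|\theta_j|\le(2n^{-3/4})^{j/2}$ for $j\le n^{1/4}$, and
$|\theta_j|\le2^{-n^{1/4}}$ for $n^{1/4}<j\le n/2$. Hence
\[
\E_{Y\times Y}f(y)f(u)g(y,u)=\bar f^2-\frac{\Lambda_2}{n-1}+\Ot(n^{-3/2})\|f\|^2 .
\]
This computation is valid for every function on~$Y$. For the constant function it
shows that $\E_{Y\times Y}\,g=1+\Ot(1/n)$. Dividing, we obtain
\begin{equation}\label{step2}
\E_{P_\perp}f(y)f(u)=(1+\Ot(1/n))\bar f^2-\Lambda_2/n+\Ot(n^{-3/2})\|f\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the quadratic term.}
We claim that
\begin{equation}\label{step3}
\Lambda_2\le\Phi/4+\Ot(\bar f^2)+O(k^{-3/2})\|f\|^2 .
\end{equation}
Let $\Pi$ be the projection onto the orthogonal complement of $\one$ and~$D$. It
has rank $n':=n-2r-1$. The vector $y_0:=y-\Pi y$ is the same for all $y\in Y$.
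The Gram matrix of $\one$ and~$D$ has least eigenvalue at least
$2\eta n-2a\sqrt{2k}\ge\eta n$, so $|y_0|^2=\Ot(1/n)$. Define
\[
Q_1:=\E_Yf(y)(\Pi y)(\Pi y)^T,\qquad Q:=Q_1-\frac{\tr Q_1}{n'}\,\Pi,\qquad
q(y):=y^TQy .
\]
We have $|\tr Q_1|\le n|\bar f|$ and
$\ip yu^2=\ip{\Pi y}{\Pi u}^2+2|y_0|^2\ip yu-|y_0|^4$. Therefore
\begin{align}
2\Lambda_2&=\E_{Y\times Y}f(y)f(u)\big(\ip yu^2-n\big)
 \le\|Q\|^2+\Big(\frac{n^2}{n'}-n\Big)\bar f^2+2|y_0|^2\Lambda_1\notag\\
&\le\|Q\|^2+\Ot(\bar f^2)+\Ot(1/n)\|f\|^2 .\label{toQ}
\end{align}

Next we show that $q$ takes nearly the same value at two partners. Describe a
pair $(y,y')\in P$ by~$y$ and the $h$-set $H$ on which $y$ and~$y'$ agree. Then
\[
q(y)-q(y')=4\sum_{i\in H,\,j\notin H}Q_{ij}y_iy_j .
\]
For fixed~$H$, the mean square of this polynomial over the cube is at most
$16\sum_{i\in H}\sum_jQ_{ij}^2$. Call $H$ thin if fewer than $2^{n-k^2}$ pairs
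in~$P$ use it. Since $|P|\ge\frac12n^{-4k}2^n\binom nh$, the thin sets account
for at most a fraction $n^{-3}$ of~$P$. For these we use
$|q(y)-q(y')|\le2n\|Q\|$, and for the others we use Lemma~\ref{hyper}. By
Lemma~\ref{count}(iv), each index~$i$ lies in~$H$ for at most a fraction $3\eta$
of~$P$. So
\begin{equation}\label{close}
\E_P(q(y)-q(y'))^2\le\big(2(2k^2)^2\cdot16\cdot3\eta+4/n\big)\|Q\|^2
=O(k^{-3})\|Q\|^2 .
\end{equation}

Lemma~\ref{count}(v) gives $\E_Yq^2\le(2+\Ot(1/n))\|Q\|^2$. As $P$ is symmetric,
\begin{align*}
\|Q\|^2=\E_Yfq={}&\tfrac12\E_P\big(f(y)+f(y')\big)q(y)
 +\tfrac12\E_Pf(y)\big(q(y)-q(y')\big)\\
&+\Ot(n^{-5/4})\|f\|\,\|Q\| .
\end{align*}
By Cauchy--Schwarz and~\eqref{close}, we get
$\|Q\|\le\sqrt{\Phi/2}+O(k^{-3/2})\|f\|$. Squaring and substituting
in~\eqref{toQ} proves~\eqref{step3}.

\medskip
Combining \eqref{step1}, \eqref{step2} and~\eqref{step3} gives
\[
\frac{\LL_0(z_D\ell^2)}{\omega_r}\ge\nu_r\Big(1-\frac{\nu_{r+1}}n\Big)\Phi
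+4\nu_r\big(\nu_{r+1}-\nu_r-\Ot(1)\big)\bar f^2-O(k^{-3/2}n)\|f\|^2 .
\]
The first two terms are nonnegative, because $\nu_{r+1}\le n$ and
$\nu_{r+1}-\nu_r=\sqrt n$. Now \eqref{almost} follows from~\eqref{weights}.
\end{proof}

\subsection{The general case}

Let $|D|\le k-2$ and $\ell=f_0+\sum_{y\notin D}f(y)z_y$. Apply
Proposition~\ref{main} to each completion~$T$ of~$D$, after moving the terms with
$y\in T$ into~$f_0$. Summing and using~\eqref{split} shows that \eqref{almost}
also holds for this~$D$.

The factor $(1-1/k)^{|S|}$ in~\eqref{sol} removes the error term. Let $\ell'$
arise from~$\ell$ by multiplying each $f(y)$ by $1-1/k$. Then
\begin{align}
\LL(z_D\ell^2)&=(1-1/k)^{|D|}\LL_0(z_D\ell'^2)
 +\frac1k\sum_{y\notin D}f(y)^2x(D+y)\notag\\
&\ge\frac1{2k}\sum_{y\notin D}f(y)^2x(D+y).\label{strict}
\end{align}
This proves~\eqref{Kk} for $E=\emptyset$, which is all that is needed for~$B_4$.

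To handle nonempty~$E$, we note that for $|S|<k$ and $u\notin S$,
\begin{equation}\label{small}
\sum_{y\notin S}x(S+y)\le3n\,x(S),\qquad x(S+u)\le2^{-\sqrt n}\,x(S).
\end{equation}
The first inequality follows from~\eqref{split}: a completion~$T$ of~$S$ has at
most $k$ words outside~$S$, and $\sum_{y\notin T}x_0(T+y)\le(2+o(1))n\,x_0(T)$.
For the second, we may assume that $S+u$ is regular. There are at least
$\frac12n^{-2k}\binom nh$ regular sets $S+y$ of the same type, and
$\binom nh\ge2^h$. So the second inequality follows from the first
and~\eqref{flat}.

Put $\|\ell\|_D^2:=f_0^2x(D)+\sum_{y\notin D}f(y)^2x(D+y)$. We claim that
\begin{equation}\label{equiv}
n^{-2}\|\ell\|_D^2\le\LL(z_D\ell^2)\le4n\|\ell\|_D^2 .
\end{equation}
The matrix of this quadratic form is nonnegative. By~\eqref{small}, each row sum
is at most $4n$ times the diagonal entry, which gives the upper bound. The form
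is positive semidefinite, so
\[
f_0^2x(D)\le2\LL(z_D\ell^2)+2\LL(z_D(\ell-f_0)^2)\le(2+16kn)\LL(z_D\ell^2),
\]
by the upper bound and~\eqref{strict}. Together with~\eqref{strict}, this gives
the lower bound.

Finally, let $D$ and $E$ be as in~\eqref{Kk}. We may assume that $\ell$ involves
no word of $D\cup E$. By~\eqref{small}, we have
$\|\ell\|^2_{D\cup E'}\le2^{-\sqrt n}\|\ell\|_D^2$ for each nonempty
$E'\subseteq E$. So by~\eqref{equiv},
\[
\sum_{E'\subseteq E}(-1)^{|E'|}\LL(z_{D\cup E'}\ell^2)
\ge\big(n^{-2}-4n\,2^{k-\sqrt n}\big)\|\ell\|_D^2\ge0 .
\]
This completes the proof of Theorem~\ref{lower}.\qed

\section{The upper bounds}

In both proofs we move each code word in a way that depends on other code words,
and then use the inequality behind Lemma~\ref{lp}. The notation is independent of
Section~\ref{seclower}. We write $M:=\sum_vx(\{v\})$, where $x$ is feasible for
the program under consideration.

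\subsection{The case $k=4$}

We prove Theorem~\ref{four}. Regard the words as unit vectors in
$\{\pm1/\sqrt n\}^n$, and put $W_{uv}:=-\ip uv$. Distinct words of a code satisfy
$0\le W_{uv}<1$, since $d\ge n/2$ and $w\ne n/2$. The pairwise products of three
signs add up to at least~$-1$, so
\begin{equation}\label{tri}
W_{uv}+W_{uy}+W_{vy}\le1 .
\end{equation}
Call a code $\{u,v\}$ of size two \emph{heavy} if $W_{uv}>1/2$, and \emph{light}
otherwise. By~\eqref{tri}, the heavy pairs inside a code are disjoint. We will
fold each heavy pair, within its plane, to an angle of~$120^\circ$.

For a heavy pair $e=\{u,v\}$, put $a_e:=|u+v|\in(0,1)$. Let $p_e$ and $q_e$ be
the unit vectors along $u+v$ and $u-v$. If $e+y$ is a code of size three,
then~\eqref{tri} reads
\begin{equation}\label{tri2}
W_{uy}+W_{vy}\le a_e^2/2 .
\end{equation}
On pairs consisting of a symmetric matrix and a vector, use the inner product
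$\ip{(A,p)}{(A',p')}:=\tr(AA')+\frac12\ip p{p'}$. Define
\[
X_v:=(vv^T,v),\qquad
X_e:=\big(\tfrac12(1-a_e^2)(p_ep_e^T-q_eq_e^T),\ (1-a_e)p_e\big),
\]
and put $Z:=\sum_vz_vX_v+\sum_{e\text{ heavy}}z_eX_e$. The entries of~$Z$ have
degree at most~$2$, and its matrix part has trace $\sum_vz_v$. So
\[
0\le\LL\big(\|Z-(\tfrac32I,0)\|^2\big)=\LL(\|Z\|^2)-3M+\tfrac94n .
\]
It therefore suffices to prove that $\LL(\|Z\|^2)\le\frac32M$.

We have $\|X_v\|^2=\frac32$. For heavy $e=\{u,v\}$, the sum
$X_u+X_v+X_e=(\frac12p_ep_e^T+\frac32q_eq_e^T,\,p_e)$ has squared norm~$3$. Hence
the coefficient of $x(e)$ cancels, and
\begin{align}
\LL(\|Z\|^2)=\tfrac32M
&-\sum_{\{u,v\}\text{ light}}W_{uv}(1-2W_{uv})\,x(\{u,v\})\notag\\
&+2\sum_{e}\sum_{y\notin e}\ip{X_e}{X_y}\,x(e+y)
+2\sum_{\{e,e'\}}\ip{X_e}{X_{e'}}\,x(e\cup e').\label{expand}
\end{align}
The last sum is over unordered pairs of disjoint heavy pairs. Throughout, only
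sets that are codes contribute.

For a term of the second sum, put $a:=a_e$ and $\zeta:=-\ip{p_e}y$.
By~\eqref{tri2} we have $0\le\zeta\le a/2$. Hence
$2\ip{X_e}{X_y}\le(1-a)\zeta((1+a)\zeta-1)\le0$.

For a term of the last sum, say $a:=a_e\le b:=a_{e'}$, and put
$\zeta:=-\ip{p_e}{p_{e'}}\in[0,1]$. The four numbers $W_{uv}$ with $u\in e$ and
$v\in e'$ lie in $[0,a^2/2]$ and add up to $ab\zeta$. The difference of a heavy
pair has length at least~$\sqrt3$, so $|\ip{q_e}{q_{e'}}|\le ab\zeta/3$. It
follows that
\begin{align*}
2\ip{X_e}{X_{e'}}
&\le\tfrac12(1-a^2)(1-b^2)(1+a^2b^2/9)\,\zeta-(1-a)(1-b)\,\zeta\\
&\le(1-a^2)ab\,\zeta\ \le\sum_{u\in e,\,v\in e'}W_{uv}(1-2W_{uv}).
\end{align*}
For the middle step, add the inequalities
\[
(1+a)(1-b^2)\le2(1-b)+2ab,\qquad(1+a)(1-b^2)a^2b^2/9\le2a^2b,
\]
and multiply by $\frac12(1-a)\zeta$. The first of these is equivalent to
$a(1-2b-b^2)\le(1-b)^2$, which holds as $0\le a\le1$.

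Let $\ell_u$ be the sum of all $z_y$ with $\{u,y\}$ heavy. We have shown that the
last term of~\eqref{expand} is at most
\[
\sum_{\{u,v\}\text{ light}}W_{uv}(1-2W_{uv})\,\LL(z_uz_v\ell_u\ell_v).
\]
Since $z_u\ell_u^2=z_u\ell_u$, we have
\[
2z_uz_v(1-\ell_u\ell_v)
=z_uz_v\big((1-\ell_u)^2+(1-\ell_v)^2+(\ell_u-\ell_v)^2\big).
\]
So $\LL(z_uz_v\ell_u\ell_v)\le x(\{u,v\})$, and the sum over light pairs
in~\eqref{expand} compensates for the last term. This proves
Theorem~\ref{four}.\qed

\subsection{The case of large $k$}

We prove Theorem~\ref{large} by approximating Gram--Schmidt orthogonalization, in
a random order, with functions of bounded degree.

As $d>2w(n-w)/n$, the equation $n\alpha^2-2w\alpha+w-d/2=0$ has a root
$\alpha<w/n$. Replace each $0/1$-word $v$ by the unit vector
$(v-\alpha\one)/\sqrt{d/2}$. Words at distance~$d'$ then have inner product
$1-d'/d$, and every word has positive inner product with~$\one$.

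Every code is linearly independent. Indeed, if two nonnegative combinations with
disjoint supports are equal, then their common squared norm is nonpositive. So
both are zero, and the inner product with~$\one$ shows that all coefficients
vanish. Thus the Gram matrix of a code~$T$ is a positive definite matrix $I-W_T$
with $W_T\ge0$ entrywise. By the Perron--Frobenius theorem, its inverse is
$\sum_{j\ge0}W_T^j\ge0$.

For $v\in T$, let $e_v(T)$ be the unit vector along the component of~$v$
orthogonal to $T-v$. Denote the squared length of this component by $1/g_v(T)$.
Then $g_v(T)=((I-W_T)^{-1})_{vv}$ is nondecreasing in~$T$, and $e_v(T)$ is a
nonnegative combination of the words of~$T$.

\begin{lemma}\label{walk}
Let $C$ be a code and $v\in C$.
\begin{enumerate}[\rm(i)]
\item Let $v\in T\subseteq C$ and $u\in U\subseteq C-v$. Then
$\rho:=\ip{e_v(T)}{e_u(U)}$ satisfies $\rho\le0$ and
$g_v(T)\le(1-\rho^2)g_v(T\cup U)$.
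\item Let $v\in T_0\subseteq T_1,\dots,T_p\subseteq C$, where the sets
$T_i\setminus T_0$ are disjoint. If $g_v(T_0)\le(1-\gamma)g_v(T_i)$ for
$1\le i\le p$, then $p\gamma\le1$.
\item Order $F$ uniformly at random, put $C_v:=\{u\in C\mid u\le v\}$, and let
$m$ be a positive integer. With probability at least $1-4/(m+1)$, there is a
set~$T$ with $v\in T\subseteq C_v$, $|T|\le m$ and $g_v(C_v)\le8m\,g_v(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $e_v(T)$ is orthogonal to $T-v$, and has nonpositive inner product
with each word of $C\setminus T$. So $\rho\le0$. The vector
$(e_v(T)-\rho\,e_u(U))/\sqrt{g_v(T)}$ has squared length $(1-\rho^2)/g_v(T)$, and
it differs from~$v$ by a linear combination of $(T\cup U)-v$. This gives the
second assertion.

For the other two parts, put $\pi:=(I-W_C)^{-1}\one>0$. The numbers
$(W_C)_{uy}\pi_y/\pi_u$ form a substochastic matrix. Consider the corresponding
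random walk on~$C$, started at~$v$, and regard its death as leaving every set.
Then $g_v(T)$ is the expected number of visits to~$v$ before the walk leaves~$T$.
So the walk returns to~$v$ without leaving~$T$ with probability $1-1/g_v(T)$.

(ii) For each $i\ge1$, consider the event that the walk returns to~$v$, and that
its first excursion stays in~$T_i$ but not in~$T_0$. These events are disjoint,
and each has probability at least $\gamma/g_v(T_0)$. Their union has probability
at most $1/g_v(T_0)$.

(iii) Take the walk independent of the order. Let $V$ count the visits to~$v$
before the walk leaves~$C_v$. Let $V'$ count those among them that occur before
it has seen $m+1$ different words. If $V\ne V'$, then $v$ is the largest of the
first $m+1$ words seen. So $\Pr[V\ne V']\le1/(m+1)$.

Now fix the order. Put $g:=g_v(C_v)$, and let $g'$ be the maximum of $g_v(T)$
over the sets with $v\in T\subseteq C_v$ and $|T|\le m$. Applying the Markov
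property each time a new word is seen gives $\E V'\le mg'$. Also, $V$ is
geometric with mean~$g$, so $\Pr[V\ge g/2]\ge1/2$. If $g>8mg'$, then
$\Pr[V'\ge g/2]\le1/4$, and hence $\Pr[V\ne V']\ge1/4$ for this order. Such
orders therefore have probability at most $4/(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{large}]
Choose $0<b<1/2$ with $(1+2b)/(1-2b)\le1+\varepsilon$, and put
\[
m_0:=\lceil4/b\rceil,\qquad J:=\lceil b^{-3}\ln(16m_0)\rceil,\qquad
m_j:=2^jm_0,\qquad\gamma:=b^2/m_J .
\]
Call a code $T\ni v$ \emph{tight for~$v$} if $|T|\le m_J$ and
$g_v(T-u)\le(1-\gamma)g_v(T)$ for all $u\in T-v$. In particular $\{v\}$ is tight.
Deleting words one at a time shows that every code $T\ni v$ with $|T|\le m_J$
contains a tight set~$T'$ with
\begin{equation}\label{prune}
g_v(T')\ge(1-\gamma)^{m_J}g_v(T)\ge(1-b^2)g_v(T).
\end{equation}

A sunflower is a family of sets whose pairwise intersections are all equal. By
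Lemma~\ref{walk}(ii), a sunflower of sets that are tight for~$v$ and lie in one
code has at most $1+1/\gamma$ members. By the Erd\H{o}s--Rado lemma~\cite{er},
every sufficiently large family of sets of bounded size contains a sunflower of
any prescribed size. So a code contains at most $N$ sets that are tight for~$v$,
where $N$ depends only on~$b$.

Call a function of~$C$ \emph{local at~$v$} if it depends only on which of the
tight sets for~$v$ lie in~$C$. By M\"obius inversion, such a function is a linear
combination of products of at most $N$ functions $z_T$ with $T$ tight. So it has
degree at most $Nm_J$. We take $k:=4Nm_J$.

Fix a linear order on~$F$. For $v\in C$ and $0\le j\le J$, let $T_j(v)$ maximize
$g_v$ among the tight subsets of~$C_v$ of size at most~$m_j$, with ties broken by
a fixed rule. For $j<J$, call $v$ \emph{$j$-good} if
\[
g_v(T_j(v))\ge(1-b^2)\,g_v(T_{j+1}(v)).
\]
Fix $j$ as well. For $T$ tight for~$v$, let $s_{v,T}(C)$ be $1$ if $v\in C$ is
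$j$-good and $T_j(v)=T$, and $0$ otherwise. This function is local at~$v$.

Suppose that $s_{v,T}(C)=s_{u,U}(C)=1$ with $(v,T)\ne(u,U)$. Then $u\ne v$, say
$u<v$. So $v\notin U$, and $T\cup U$ is a subset of~$C_v$ of size at most
$m_{j+1}$. By~\eqref{prune} we get $g_v(T)\ge(1-b^2)^2g_v(T\cup U)$.
Lemma~\ref{walk}(i) now gives $\ip{e_v(T)}{e_u(U)}\in[-2b,0]$. The product
$s_{v,T}s_{u,U}$ equals its own square and has degree at most $k/2$, so $\LL$ is
nonnegative on it. Hence Lemma~\ref{lp} yields
\begin{equation}\label{items}
\sum_{v,T}\LL(s_{v,T})\le(1+2b)n .
\end{equation}

Now choose the order and $j\in\{0,\dots,J-1\}$ uniformly at random, and let
$v\in C$. By Lemma~\ref{walk}(iii) and~\eqref{prune}, we have
$g_v(T_J(v))\le16m_0\,g_v(T_0(v))$ with probability at least $1-b$. In that
event, $v$ fails to be $j$-good for at most $b^{-2}\ln(16m_0)\le bJ$ values
of~$j$. So the function
\[
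\E\sum_Ts_{v,T}-(1-2b)z_v
\]
is nonnegative on all codes. It is local at~$v$, and so is its square root. Hence
$\LL$ is nonnegative on it. Averaging~\eqref{items} gives
$(1-2b)M\le(1+2b)n$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{lower} is asymptotic, and says nothing about the lengths $n\le32$ in
the tables of~\cite{polak}. We have not optimized~$c$, and we do not know whether
$K_k(n,n/2,n/2-1)=(2-o(1))n$ for all $k=o(n)$. The asymptotic value of
$A_4(n,n/2,n/2-1)/n$ also remains open. Finally, the level $k(\varepsilon)$ in
the proof of Theorem~\ref{large} is very large, and it would be interesting to
know whether a polynomial in $1/\varepsilon$ suffices.

\section*{Appendix: counting extensions}

We prove Lemma~\ref{count}, in the notation of Section~\ref{seclower}. Choose
$y\in\{\pm1\}^n$ at random, with independent coordinates. In the first case let
$y_i$ have mean $\mu_i:=0$. In the second case let it have mean
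$\mu_i:=-\beta v_i$, so that $\Pr[y_i=v_i]=\eta$. The common variance $\sigma^2$
is at least $2\eta$, and all elements of~$Y$ are equally likely.

\medskip\noindent\emph{Fourier inversion.}
Let $b_0:=\one$, and let $b_1,\dots,b_m$ be the words of~$S$, with $b_1=v$ in the
second case. The set~$Y$ is defined by equations $\ip y{b_j}=\lambda_j$, where
$\lambda_0=2a$ and $\lambda_j\in\{0,2h-n\}$ for $j\ge1$. The number
$\ip y{b_0}-\lambda_0$ is even. If it vanishes, then $y\in F$, and all other
numbers $\ip y{b_j}-\lambda_j$ are multiples of~$4$. So the indicator function
of~$Y$ is the average of $\exp(\ii\ip\xi y-\ii\ip t\lambda)$ over
\[
t\in R:=[-\pi/2,\pi/2]\times[-\pi/4,\pi/4]^m,\qquad
\text{where }\xi:=\sum_jt_jb_j .
\]
Thus $\Pr[y\in Y]$ is the average over~$R$ of the real part of
\[
\phi(t):=e^{-\ii\ip t\lambda}\prod_{i=1}^n(\cos\xi_i+\ii\mu_i\sin\xi_i).
\]
The $i$-th factor has modulus
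$(1-\sigma^2\sin^2\xi_i)^{1/2}\le\exp(-\eta\sin^2\xi_i)$.

We claim that $\sum_i\sin^2\xi_i\ge n|t|^2/k^{12}$ on~$R$. Suppose first that
$|t_j|\le1/(8k)$ for all $j\ge1$. Then $|\xi_i|\le2$, so
$\sin^2\xi_i\ge\xi_i^2/5$. The claim follows, as the Gram matrix of the~$b_j$ has
least eigenvalue at least $\eta n$. Otherwise $|t_j|>1/(8k)$ for some $j\ge1$. By
Cauchy--Schwarz, the factor of $\psi^*_S(2t_1,\dots,2t_m)$ that involves~$t_j$
has modulus at most $(1-(1-\beta^2)\sin^22t_j)^{1/2}\le1-\eta/(40k^2)$. By
regularity,
\[
\frac2n\sum_i\sin^2\xi_i=1-\re\big(e^{2\ii t_0}\psi_S(2t_1,\dots,2t_m)\big)
\ge\frac{\eta}{40k^2}-2k\tau\ge k^{-10}.
\]
Since $|t|^2\le2k$, the claim follows again. Consequently
$|\phi|\le\exp(-k^3)$ outside the ball $R_0:=\{t\mid|t|\le k^{11}/\sqrt n\}$.

On $R_0$ we have $\xi_i=\Ot(n^{-1/2})$. Taylor expansion gives
$\phi=\exp(-A+\ii B)$, with
\begin{align*}
A&=\frac{\sigma^2}2\sum_i\xi_i^2+\kappa\sum_i\xi_i^4+\Ot(n^{-2}),\\
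B&=-\kappa'at_0+\frac{\sigma^2}3\sum_i\mu_i\xi_i^3+\Ot(n^{-3/2}).
\end{align*}
Here $\kappa=O(1)$ depends only on~$\sigma$, while $\kappa'=2$ in the first case
and $\kappa'=2+2\beta$ in the second. In particular $B=\Ot(n^{-1/2})$, so
$\re\phi>0$ on~$R_0$.

\medskip\noindent\emph{Part (i).}
If all $|t_j|\le n^{-3/4}$, then $\re\phi\ge1/2$. Hence
\[
\Pr[y\in Y]\ge\tfrac12(2n^{-3/4}/\pi)^{2k}-\exp(-k^3)\ge n^{-2k}.
\]
Each element of~$Y$ has probability $2^{-n}$ in the first case, and at most
$1/\binom nh$ in the second. This proves~(i). It also shows that the contribution
of $R\setminus R_0$, relative to $\Pr[y\in Y]$, is smaller than any fixed power
of~$1/n$.

\medskip\noindent\emph{Part (ii).}
For $t\in\R^S$ and $s\in\R$, consider the random variable
\[
\psi(t,s):=\frac1n\sum_i\exp\Big(\ii sy_i+\ii\sum_{u\in S}t_uu_i\Big).
\]
Its expectation is $\psi_S(t)\cos s$ in the first case. In the second case it is
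$\beta\psi_S(t')+2\eta\,\psi_S(t)\cos s$, where $t'$ arises from~$t$ by
subtracting $s$ from~$t_v$. For $y\in Y$, the same formulas express
$\psi^*_{S+y}$ in terms of~$\psi^*_S$. So in both cases
\[
|\E\,\psi(t,s)-\psi^*_{S+y}(t,s)|\le(|\supp t|+1-2\eta)\,\tau .
\]
Apply Hoeffding's inequality on a grid of mesh $1/n$ in $[0,2\pi]^{m+1}$. Except
with probability at most
$4(7n)^{2k}\exp(-\eta^2\sqrt n/4)\le\exp(-n^{1/3})$, we have
$|\psi-\E\psi|\le\eta\tau$ on the grid, and hence $|\psi-\E\psi|\le2\eta\tau$
everywhere. This gives the regularity condition for $s\ne0$. For $s=0$ it is
inherited from~$S$. Dividing by $\Pr[y\in Y]$ proves~(ii).

\medskip\noindent\emph{Part (iii).}
Let $S'$ be another regular set of the same type, with its words in corresponding
order. The Gram matrices agree, so the sums $\sum_i\xi_i^2$ agree. The sums
$\sum_i\xi_i^4$ and $\sum_i\mu_i\xi_i^3$ expand in terms of the numbers
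$\sum_i\prod_{u\in T}u_i$, where $T\subseteq S$ and $|T|\le4$. Apply regularity
at $\pi/2$ times the indicator vector of~$T$. This shows that these numbers
differ by at most $8\tau n$ between $S$ and~$S'$. So on~$R_0$,
\[
A-A'=\Ot(n^{-5/4}),\qquad B-B'=\Ot(n^{-3/4}).
\]
As $B$ and $B'$ are $\Ot(n^{-1/2})$, we get
$e^{-A}\cos B\approx e^{-A'}\cos B'$. Integrating proves~(iii).

\medskip\noindent\emph{Part (iv).}
The probability that $y\in Y$ and $y_i=v_i$ is at most $\eta$ times the average
modulus of~$\phi$ with its $i$-th factor removed. This modulus is at most
$\frac32\re\phi$ on~$R_0$, and at most $\exp(1-k^3)$ elsewhere.

\medskip\noindent\emph{Part (v).}
Let $Q_0$ be the off-diagonal part of~$Q$. Since $\tr Q=0$, we have
$y^TQy=y^TQ_0y$ on the cube. Insert the square of this polynomial in the
inversion formula. Each of its monomials changes at most four factors of~$\phi$,
so $R\setminus R_0$ contributes at most $n^2\exp(4-k^3)\|Q\|^2$.

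On $R_0$ put $\rho_i:=\tan\xi_i$. The insertion multiplies $\phi$ by the second
moment of $y^TQ_0y$, computed formally for independent signs with means
$\ii\rho_i$. This moment is the real number
\[
(\rho^TQ_0\rho)^2-4\sum_i(1+\rho_i^2)(Q_0\rho)_i^2
+2\sum_{i\ne j}(1+\rho_i^2)(1+\rho_j^2)Q_{ij}^2 .
\]
As $Q\xi=0$, the vector $Q_0\rho=Q(\rho-\xi)-(Q-Q_0)\rho$ has length
$\Ot(n^{-1/2})\|Q\|$. Also $|\rho|=\Ot(1)$ and $\rho_i^2=\Ot(1/n)$. So the moment
is at most $(2+\Ot(1/n))\|Q\|^2$. Since $\re\phi>0$ on~$R_0$, this
proves~(v).\qed

\end{document}
% Typesetting correction: the display labelled "flat" in Section 3.2 must be
% closed with \end{equation} in place of \end{equ}.
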